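# WHICH EMPIRICAL DISCREPANCIES GIVE ASYMPTOTIC FORMS OF BAYESIAN MAP?

Claude

*Autonomous unpublished manuscript*

Under i.i.d. sampling from a finite alphabet, the Bayesian maximum a posteriori probability (MAP) estimator agrees in the limit with empirical likelihood (EL). Under Pólya sampling it agrees with another minimum discrepancy estimator. We determine which discrepancies can be obtained by changing the sampling scheme. The discrepancies considered are $f$-divergences between strictly positive distributions, with $f$ strictly convex and differentiable. A scheme is any rule for generating counts that is defined for all distributions on all finite alphabets, commutes with merging of categories and obeys the law of large numbers. If the posterior has to concentrate exponentially fast, a discrepancy is obtainable if and only if the inverse of $f'$ is the moment generating function of a law on a lattice $\{\tau,2\tau,\ldots\}$. EL is the only such member of the Cressie–Read family. The requirement is sharp: at any lower speed, every discrepancy is obtainable in probability. If, at a lower speed, the discrepancy has to be the rate of the likelihood along every possible convergent sequence of samples, the criterion is the same as at exponential speed, but without the lattice.

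**1. Introduction.** Empirical likelihood [12], exponential tilting [11] and the other estimators built on the Cressie–Read family [4] all minimize, over a model $\Phi$, a discrepancy

$$(1.1)\qquad D(q\,\|\,p)\triangleq\sum_x q_x f(p_x/q_x)$$

between $q\in\Phi$ and the empirical probability mass function (PMF) $p$. When the model is misspecified, different functions $f$ lead to different limits, so a reason is needed for preferring one of them.

Grendár and Judge [7] proposed that the posterior should decide. Their Bayesian Sanov theorem (BST; see also [6]) gives the rate at which posterior probabilities decay. The resulting Bayesian law of large numbers (BLLN) places the posterior at the minimizers of that rate. For i.i.d. data this favors EL. In Section 2.4 of [7], however, the same argument is applied to a Pólya urn, and there it favors a different discrepancy, the Pólya $L$-divergence (cf. [8]). The verdict thus depends on how the sample is drawn. Could a third sampling scheme favor exponential tilting, or the Euclidean distance? Could every discrepancy be justified in this way?

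We answer these questions for finite alphabets and strictly positive PMFs. We admit every scheme that is defined for all PMFs, commutes with merging of categories and obeys the law of large numbers. This includes i.i.d. sampling, Pólya sampling with positive reinforcement, and cluster sampling with arbitrarily dependent cluster sizes that are small relative to the sample. It excludes sampling without replacement, which is defined only for some PMFs.

Throughout, $f$ is strictly convex and continuously differentiable on $(0,\infty)$, with $f(1)=f'(1)=0$. We call a probability measure $\rho$ on $(0,\infty)$ a *block law* of $D$ if

$$(1.2)\qquad \int e^{zf'(s)}\rho(dz)=s\qquad\text{for all } s>0.$$

A discrepancy has at most one block law, because (1.2) fixes a moment generating function near zero. With $n$ denoting the sample size, the results are as follows.

1. There is a scheme under which the posterior is exponentially consistent and MAP asymptotically minimizes $D$ if and only if $D$ has a block law on a lattice $\{\tau,2\tau,\ldots\}$ (Theorem 2.1). In the Cressie–Read family only EL qualifies.
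2. At a speed $a_n\to\infty$ with $a_n=o(n)$, $D$ is the rate of some scheme's likelihood along every possible convergent sequence of samples if and only if $D$ has a block law (Theorem 2.2). This admits the Hellinger, exponential tilting and Euclidean discrepancies, but not Pearson's.
3. At any such speed, every $D$ is the rate of some scheme's likelihood in probability (Theorem 2.3).

Agreement with MAP under some scheme therefore says nothing about a discrepancy. Agreement at the speed of the BST in [7] separates EL from the rest of the Cressie–Read family, whichever scheme is used.

The closest earlier work concerns the weighted bootstrap, whose large deviations are studied in [1] and [17]. Broniatowski and Cao [3] and Broniatowski [2] take $f$ to be the Cramér transform of a real random weight. They show that the corresponding minimum divergence estimators, including much of the Cressie–Read family, asymptotically maximize the probability that a randomly weighted sample falls near the data. Rochet [13] interprets generalized EL through priors on weights, and Schennach [15] derives an exponentially tilted likelihood from a particular nonparametric prior. These papers construct a mechanism for a given criterion. The sufficiency parts of Theorems 2.1 and 2.2 carry the Cramér transform idea over to exact probabilities of counts. The new contributions are the converses, which range over all schemes, and Theorem 2.3. The converse in Theorem 2.1 does not assume a large deviations principle.

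1.1. *Organization of the paper.* Section 2.1 defines sampling schemes and describes their structure. The characterization at exponential speed is proved in Section 2.2 and applied to the Cressie–Read and Pólya discrepancies in Section 2.3. Sections 2.4 and 2.5 treat lower speeds.

**2. Sampling schemes, discrepancies and MAP.** For a finite set $\mathcal X$ of colors, let $\mathcal P(\mathcal X)$ be the set of PMFs and $\mathcal P_+(\mathcal X)$ the set of strictly positive PMFs. A sample is recorded as its vector $Y$ of counts, and $\nu_n\triangleq Y/n$. For a map $\varphi:\mathcal X\to\mathcal X'$ and a vector $v$, put $(\varphi v)_{x'}\triangleq\sum_{\varphi(x)=x'}v_x$. The maximum norm is written $|v|$, and $I(p\,\|\,q)\triangleq\sum_x p_x\log(p_x/q_x)$.

The discrepancy (1.1) is strictly convex in $q$ and vanishes only at $q=p$. It is unchanged when colors are split into equal parts, and by Jensen's inequality it does not increase when colors are merged. Its derivative in $q_x$ is $-\chi(p_x/q_x)$, where

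$$\chi(s)\triangleq sf'(s)-f(s)$$

is continuous and strictly increasing, with $\chi(1)=0$.

2.1. *Schemes and the discrepancies they select.* A *scheme* assigns to every $n$, every finite $\mathcal X$ and every $q\in\mathcal P(\mathcal X)$ a law $P_q$ of $Y$, subject to two conditions. The dependence on $n$ is suppressed.

(S1) If $Y$ has law $P_q$, then $\varphi Y$ has law $P_{\varphi q}$, for every map $\varphi$.

(S2) $\nu_n\to q$ in $P_q$-probability.

Condition (S1) says that colors may be relabeled or merged either before or after sampling.

A scheme *selects* $D$ if, for all $\mathcal X$ and all $r,q,q'\in\mathcal P_+(\mathcal X)$,

$$D(q\,\|\,r)<D(q'\,\|\,r)\quad\Longrightarrow\quad P_r\{P_q(Y)>P_{q'}(Y)\}\to1.$$

This asks only that MAP and the minimum $D$ estimator agree asymptotically in untied two-point models with equal prior weights. The true PMF $r$ need not belong to the model. A scheme is *exponentially consistent* if for all distinct $r,q\in\mathcal P_+(\mathcal X)$ there is an $\varepsilon>0$ such that

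$$P_r\{P_q(Y)\le e^{-\varepsilon n}P_r(Y)\}\to1.$$

The first lemma identifies schemes with the count vectors of divide and color models [16]. Its proof is a sampling argument in the spirit of Kingman [10].

LEMMA 2.1. *Condition* (S1) *holds if and only if, for each $n$, there is a law $W_n$ on the partitions $\lambda=(\lambda_i)$ of the integer $n$ that generates every $P_q$ as follows: draw $\lambda$ from $W_n$, color its blocks independently according to $q$, and add up the block sizes of each color. In that case* (S2) *holds if and only if $\max_i\lambda_i/n\to0$ in $W_n$-probability.*

PROOF. The construction clearly satisfies (S1). Conversely, fix $n$, sample from the uniform PMF on $M$ colors, and let $W^M$ be the law of the partition formed by the nonzero counts. By (S1) for permutations, the blocks occupy distinct, uniformly chosen colors. If $Mq$ has integer coordinates, then $q$ is an image of the uniform PMF. Hence $P_q$ results from coloring the blocks by draws without replacement from an urn of composition $Mq$. Let $M\to\infty$ along factorials for which $W^M$ converges. This proves the representation for rational $q$.

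By (S1), the chance that a set of colors of total probability $\delta$ appears in the sample is a nondecreasing function of $\delta$ alone. It is at most $n\delta$ for rational $\delta$, and hence for all $\delta$. Apply this to the off-diagonal part of a maximal coupling of $q$ and $q'$ on $\mathcal X\times\mathcal X$. It follows that $P_q$ is continuous in $q$, so the representation holds for all $q$.

Finally, $\nu_{n,x}$ has mean $q_x$ and variance $q_x(1-q_x)\mathrm E\sum_i(\lambda_i/n)^2$. This gives the last assertion. □

Thus $P_q(y)$ is a polynomial in $q$ of degree at most $n$, with nonnegative coefficients. Call $y$ *possible* if this polynomial is not zero. For possible $y$ and $q,q'\in\mathcal P_+(\mathcal X)$,

$$(2.1)\qquad \frac1n\left|\log P_q(y)-\log P_{q'}(y)\right|\le\max_x|\log(q_x/q'_x)|.$$

We write $P_q(y\,|\,\lambda)$ for the probability of $y$ given the partition. We say that $y$ is *attainable* from $\lambda$ if some coloring of $\lambda$ produces it.

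2.2. *BST at exponential speed.* The likelihood is the probability of an exact vector of counts, so it is sensitive to the arithmetic of the block sizes. The next lemma controls this effect.

LEMMA 2.2. *Along a sequence $n\to\infty$, let $\lambda^n$ be partitions of $n$ with largest block $o(n)$ and with $n\kappa_j+o(n)$ blocks of size $j$, for each $j$. Let $y_n$ be attainable from $\lambda^n$, with $y_n/n\to r$. Let $\pi_{xj}\ge0$ satisfy*

$$\sum_x\pi_{xj}=\kappa_j,\qquad \sum_j j\pi_{xj}\le r_x,$$

*and suppose that there is a size $d$ with $\pi_{xd}>0$ for all $x$. Then, for $q\in\mathcal P_+(\mathcal X)$,*

$$\liminf\frac1n\log P_q(y_n\,|\,\lambda^n)\ge-H(\pi,q),\qquad H(\pi,q)\triangleq\sum_{x,j}\pi_{xj}\log\frac{\pi_{xj}}{\kappa_jq_x}.$$

PROOF. We construct a coloring that produces $y_n$ and in which, for each $j$, $n\pi_{xj}+o(n)$ blocks of size $j$ have color $x$.

First color the blocks of sizes $j\le J_n$ in these proportions. If $J_n\to\infty$ slowly enough, the count of each color $x$ is then at most $y_{n,x}+o(n)$. Give each remaining block, in turn, a color whose count is still below its target. The final counts are at most $y_{n,x}+o(n)$ and sum to $n$, so they equal $y_n+o(n)$.

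Next fix a reference coloring that produces $y_n$. Switching one block to its reference color adds a certain vector to the counts, and switching all blocks gives $y_n$. Reduce these vectors modulo $d$. In an abelian group of order $d^{|\mathcal X|}$, any $d^{|\mathcal X|}$ terms contain a nonempty subsequence with sum zero, which can be discarded. So fewer than $d^{|\mathcal X|}$ switches make the counts congruent to $y_n$ modulo $d$. The error is still $o(n)$. It can now be removed by recoloring $o(n)$ blocks of size $d$, and these are available because $\pi_{xd}>0$.

The probability of the resulting numbers of blocks of each size and color is a product over $j$ of multinomial probabilities. There are at most $n/J$ blocks larger than $J$, so the factors with $j>J$ have product at least $(\min_x q_x)^{n/J}$. Apply Stirling's formula to the other factors and let $J\to\infty$. □

THEOREM 2.1. *The following statements about a discrepancy $D$ are equivalent.*

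(a) *Some exponentially consistent scheme selects $D$.*

(b) *$D$ has a block law supported by $\{\tau,2\tau,\ldots\}$, for some $\tau>0$.*

(c) *There are a scheme and a $\tau>0$ such that, on every alphabet,*

$$\frac1n\log P_{q_n}(y_n)\to-\tau D(q\,\|\,r)$$

*whenever $q_n\to q\in\mathcal P_+(\mathcal X)$ and $y_n/n\to r\in\mathcal P_+(\mathcal X)$.*

PROOF. By (S2), (c) implies (a).

*(b) implies (c).* We use compound Poisson counts conditioned on their sum, a familiar model for clustered counts (cf. [9]). Put

$$b_j\triangleq\rho(\{j\tau\})/j,\qquad \psi(t)\triangleq\sum_jb_j(e^{jt}-1).$$

By (1.2), $\psi'$ and $\tau f'$ are inverse functions. Since $\psi(0)=f(1)=0$, we have $ts-\psi(t)=\tau f(s)$ at $t=\tau f'(s)$.

For $\theta>0$ let $S_\theta\triangleq\sum_jjN_j$, where the $N_j$ are independent Poisson variables with means $\theta(nb_j+1_{\{j=1\}})$. We claim that, for integers $i_n$,

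$$(2.2)\qquad \frac1n\log\Pr(S_{\theta_n}=i_n)\to-\theta\tau f(s)\quad\text{if }\theta_n\to\theta>0,\ \ i_n/n\to\theta s>0.$$

Let $t=\tau f'(s)$, and let $\Pr^t$ be the law under which the mean of $N_j$ is multiplied by $e^{jt}$. Then

$$\Pr(S_{\theta_n}=i_n)=\exp\{-ti_n+\theta_n(n\psi(t)+e^t-1)\}\,{\Pr}^t(S_{\theta_n}=i_n).$$

It suffices to show that the last factor is $e^{-o(n)}$. Let $d$ be the least index with $b_d>0$. Under $\Pr^t$, the sum $R=\sum_{j>d}jN_j$ has variance $O(n)$, since $\psi$ is finite near $t$. With probability tending to one, therefore, $i_n-R=dk+k'$ with $0\le k'<d$ and $k=\mathrm E^tN_d+o(n)$. The event $N_d=k$ has probability $e^{-o(n)}$. If $d>1$, the event $N_1=k'$ has probability bounded away from zero. This proves (2.2).

Take $\theta=1$, and let $W_n$ be the law of the partition with $N_j$ blocks of size $j$, conditioned on $S_1=n$. By Poisson thinning,

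$$P_q(y)=\frac{\prod_x\Pr(S_{q_x}=y_x)}{\Pr(S_1=n)},$$

and (2.2) gives the limit in (c). For large $n$, a block larger than $\delta n$ occurs with probability at most $e^{o(n)}\sum_{j>\delta n}b_j$. This tends to zero because $\psi(t)<\infty$ for some $t>0$. Hence (S2) holds.

*(a) implies (b).* We extract a limiting log-likelihood, bound it below by the contribution of a single partition, and compare derivatives at a point where the bound is attained.

*Step 1: A sequence of samples.* Let $\mathcal X_l\triangleq\{0,1\}^l$, with uniform PMF $u_l$. For $m\le l$, map $\mathcal X_l$ onto $\mathcal X_m$ by dropping coordinates. Identify a PMF on $\mathcal X_m$ with the PMF on $\mathcal X_l$ obtained by splitting its masses equally. Let $\mathcal Q$ be the union of the sets $\mathcal P_+(\mathcal X_m)$ under this identification. Then $D(q)\triangleq D(q\,\|\,u_m)$ is well defined on $\mathcal Q$.

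List the triples $(l,q,q')$ in which $q,q'\in\mathcal P_+(\mathcal X_l)$ are rational and $D(q)<D(q')$. Fix $M$, draw $Y$ from $P_{u_M}$, and let $Y^l$ be its image on $\mathcal X_l$. By (S1), $Y^l$ has law $P_{u_l}$. The following hold with probability tending to one:

- $|Y^l/n-u_l|\le1/M$ for $l\le M$;
- $P_{u_M}(Y)\ge e^{-n/M}$, since the number of count vectors is polynomial in $n$;
- $P_q(Y^l)\ge P_{q'}(Y^l)$ for those of the first $M$ triples that have $l\le M$;
- $P_{(1/3,2/3)}(Y^1)\le e^{-\varepsilon n}$, where $\varepsilon>0$ does not depend on $M$.

Choose increasing sizes $n=n_M$ and samples $y_n$ with these properties. From now on, $n$ runs through this sequence or its subsequences.

*Step 2: The limiting log-likelihood.* By (2.1) and a diagonal argument, we may assume that

$$\Lambda_l(q)\triangleq\lim\frac1n\log P_q(y_n^l)$$

exists for all $l$ and all $q\in\mathcal P_+(\mathcal X_l)$. Merging colors cannot lower the probability of a sample. Hence $\Lambda_l(u_l)=0$, and $\Lambda_l(q)$ is nonincreasing in $l$. By (2.1), the limit $\Lambda(q)\triangleq\lim_l\Lambda_l(q)$ is finite and Lipschitz in $\log q$.

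If $D(q)<D(q')$, then $\Lambda(q)\ge\Lambda(q')$. This holds for rational points by Step 1, and in general by continuity. Moving $q$ slightly toward the uniform PMF extends it to the case $D(q)=D(q')$. Therefore

$$\Lambda(q)=-h(D(q)),\qquad q\in\mathcal Q,$$

for a nondecreasing function $h$.

Consider $q(\omega)\triangleq(\frac12-\omega,\frac12+\omega)$ for $0\le\omega\le\frac16$. The function $\Lambda(q(\omega))$ is Lipschitz, vanishes at $0$ and is negative at $\frac16$. So it has a negative derivative at some interior point. The function $D(q(\omega))$ has a positive continuous derivative for $\omega>0$. Hence there is a $\Delta$ with $0<\Delta<D(q(\frac16))$ at which $h$ is differentiable and

$$\tau\triangleq h'(\Delta)>0.$$

*Step 3: A dominant partition.* Fix any $m$ and any $q\in\mathcal P_+(\mathcal X_m)$ with $D(q)=\Delta$. Write $r=u_m$ and $s_x=r_x/q_x$. Choose $l_n\to\infty$ so slowly that $n^{-1}\log P_q(y_n^{l_n})\to\Lambda(q)$. The integer $n$ has $e^{o(n)}$ partitions, so one of them, $\lambda^n$, satisfies

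$$(2.3)\qquad W_n(\lambda^n)P_q(y_n^m\,|\,\lambda^n)\ge W_n(\lambda^n)P_q(y_n^{l_n}\,|\,\lambda^n)\ge e^{n\Lambda(q)-o(n)}.$$

For each fixed $l$, the sample $y_n^l$ is eventually attainable from $\lambda^n$. Its counts are $n2^{-l}+o(n)$, so the largest block of $\lambda^n$ is $o(n)$.

Pass to a subsequence along which $\lambda^n$ has $n\kappa_j+o(n)$ blocks of size $j$, for every $j$. Then $\sum_jj\kappa_j\le1$. Some $\kappa_d$ is positive. Otherwise $\lambda^n$ would have $o(n)$ blocks, and each of its colorings would have probability $e^{-o(n)}$ under every positive PMF. By (2.3), this would give $\Lambda(q')\ge\Lambda(q)$ for all $q'\in\mathcal Q$, contrary to $h'(\Delta)>0$.

*Step 4: Comparison of derivatives.* For $g\in\mathbb R^{\mathcal X_m}$ put

$$Z_j(g)\triangleq\sum_xq_xe^{jg_x},\qquad G(g)\triangleq\langle g,r\rangle-\sum_j\kappa_j\log Z_j(g).$$

Since $\sum_j j\kappa_j\le1$, the series may be differentiated term by term, and adding a positive constant to all coordinates of $g$ does not decrease $G$. When $\max_xg_x=0$, we have $\min_xq_x\le Z_j\le1$, so $G(g)\le\langle g,r\rangle-\log\min_xq_x$. Thus $G$ attains its maximum over $\{g\le0\}$ at a point with $\max_xg_x=0$. Fix this point and set

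$$\pi_{xj}\triangleq\kappa_jq_xe^{jg_x}/Z_j.$$

The first-order conditions are

$$(2.4)\qquad \sum_jj\pi_{xj}\le r_x,\quad\text{with equality if }g_x<0.$$

They imply $H(\pi,q)=G(g)$.

Markov's inequality gives $P_q(y\,|\,\lambda)\le e^{-\langle g,y\rangle}\prod_iZ_{\lambda_i}$. Drop the factors with $\lambda_i>J$, which are at most one, and let first $n$ and then $J$ tend to infinity. This yields

$$\limsup\frac1n\log P_q(y_n^m\,|\,\lambda^n)\le-H(\pi,q).$$

By (2.3), it follows that $\liminf n^{-1}\log W_n(\lambda^n)\ge\Lambda(q)+H(\pi,q)$.

Now let $q'\in\mathcal P_+(\mathcal X_m)$ and $l\ge m$. Apply Lemma 2.2 on $\mathcal X_l$, with $\pi$ and $q'$ split equally; the splitting does not change $H$. We obtain $\Lambda_l(q')\ge\Lambda(q)+H(\pi,q)-H(\pi,q')$. Letting $l\to\infty$ gives

$$\Lambda(q')\ge\Lambda(q)+\sum_x\Big(\sum_j\pi_{xj}\Big)\log\frac{q'_x}{q_x}.$$

At $q'=q$ the two sides are equal and differentiable, so their gradients along the simplex agree. Put $B(t)\triangleq\sum_j(\kappa_j/Z_j)e^{jt}$ for $t\le0$. Then, for some constant $c$,

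$$(2.5)\qquad B(g_x)=c+\tau\chi(s_x)\quad\text{for all }x.$$

Both $B$ and $\chi$ are strictly increasing, so $g_x<0$ unless $s_x$ is maximal. By (2.4),

$$(2.6)\qquad B'(g_x)=s_x\quad\text{whenever }s_x<\max_{x'}s_{x'}.$$

*Step 5: Passage to all ratios.* Let $E_k$ be increasing finite sets that contain $1$ and whose union is dense in $(0,\infty)$. For each $k$ there is a $q$ with $D(q)=\Delta$ whose ratios $s_x$ include $E_k$ and one larger number. To find it, view $q(\omega)$ as a PMF on $\mathcal X_m$, give $|E_k|+1$ cells the required masses $2^{-m}/s$, and rescale the other cells. As $m\to\infty$, this changes $D(q(\omega))$ by $o(1)$, uniformly in $\omega$. For large $m$, the intermediate value theorem supplies a suitable $\omega$.

Apply Steps 3 and 4 to this $q$. The number $\tau$ does not depend on $k$. Let $g^\circ$ be the value of $g$ at a cell with $s_x=1$, and put

$$\psi_k(t)\triangleq B(t+g^\circ)-B(g^\circ).$$

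By (2.6), $\psi_k'$ is the moment generating function of a probability measure on $\{1,2,\ldots\}$. Its inverse $t_k$ is defined at least on $(0,\max E_k]$. Let $f_k(s)\triangleq st_k(s)-\psi_k(t_k(s))$, so that $f_k'=t_k$ and $f_k(1)=0$.

By (2.5) and (2.6), the increasing function $sf_k'(s)-f_k(s)=\psi_k(t_k(s))$ equals $\tau\chi(s)$ on $E_k$. It therefore converges to $\tau\chi$ locally uniformly. Dividing by $s^2$ and integrating from $1$ shows that $f_k\to\tau f$, and consequently $t_k\to\tau f'$. Hence $\psi_k'$ converges to the inverse of $\tau f'$ on the open interval $\tau f'((0,\infty))$, which contains zero.

By the continuity theorem for moment generating functions [5], the measures converge weakly to a law $(\rho_j)$ on $\{1,2,\ldots\}$. Uniform integrability identifies its moment generating function on the whole interval. Thus $\sum_j\rho_je^{j\tau f'(s)}=s$ for all $s>0$, which is (b). □

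Write $D(Q\,\|\,r)\triangleq\inf_{q\in Q}D(q\,\|\,r)$, and call the minimizers over $\Phi$ the *$D$-projections* of $r$ on $\Phi$.

COROLLARY 2.1 (BST and BLLN). *Take a scheme as in* (c) *and a prior $\Pi$ with compact support $\Phi\subset\mathcal P_+(\mathcal X)$. Let $y_n/n\to r\in\mathcal P_+(\mathcal X)$. For every nonempty, relatively open $Q\subseteq\Phi$, the posterior satisfies*

$$\frac1n\log\Pi_n(Q\,|\,y_n)\to-\tau\{D(Q\,\|\,r)-D(\Phi\,\|\,r)\}.$$

*Every neighborhood of the set of $D$-projections has posterior probability tending to one. If MAP is computed from a positive continuous prior density on $\Phi$, its limit points are $D$-projections, as are those of the minimum $D$ estimator.*

PROOF. The convergence in (c) is uniform on $\Phi$, and so is the convergence of $D(q\,\|\,y_n/n)$ to $D(q\,\|\,r)$. This gives the last assertion. For the others, bound $\int_QP_q(y_n)\Pi(dq)$ above by the supremum of the integrand, which is valid for any Borel set $Q$. For open $Q$, bound it below by the integral over a small ball around a near-minimizer. □

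2.3. *The Cressie–Read and Pólya discrepancies.* The Cressie–Read family is given by

$$f'_\alpha(s)=\frac{s^{\alpha-1}-1}{\alpha-1},\qquad f_1'(s)=\log s.$$

The values $\alpha=2,1,\frac12,0,-1$ give the Pearson, EL, Hellinger, exponential tilting and Euclidean discrepancies, respectively.

COROLLARY 2.2. *A Cressie–Read discrepancy has a block law if and only if $\alpha\le1$. It is selected by an exponentially consistent scheme if and only if $\alpha=1$.*

PROOF. For $\alpha=1$ the block law is the point mass at $1$. Otherwise the inverse of $f_\alpha'$ is $(1+(\alpha-1)t)^{1/(\alpha-1)}$. For $\alpha<1$ this is the moment generating function of a gamma law, which is not supported by a lattice. For $\alpha>1$ it tends to zero at a finite value of $t$, which a moment generating function cannot do. □

EXAMPLE 2.1. Let $\gamma>0$ and take the geometric block law $\rho(\{j\})=\gamma^{j-1}(1+\gamma)^{-j}$, $j\ge1$. Then $f'(s)=\log\{s(1+\gamma)/(1+\gamma s)\}$, and

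$$D(q\,\|\,p)=I(p\,\|\,\mu)+\gamma^{-1}I(q\,\|\,\mu),\qquad\mu=\frac{q+\gamma p}{1+\gamma}.$$

Up to a term that does not involve $q$, this is the Pólya $L$-divergence of [7], with $\gamma=\beta c$ in the notation used there. The i.i.d. and Pólya discrepancies of [7] thus correspond to degenerate and geometric block laws.

There is also a quick necessary condition. If $z_0$ is the smallest atom of a lattice block law, then (1.2) gives $f'(s)=z_0^{-1}\log s+O(1)$ as $s\to0$. So every discrepancy in Theorem 2.1 shares the logarithmic behavior of EL at colors that are much rarer in the data than in the model.

2.4. *BST at lower speeds, along all samples.* The limit in Theorem 2.1(c) holds for every sequence of samples whose frequencies converge to a positive PMF, however the samples were generated. We now keep this property and lower the speed. Here $D$ is required to be the rate itself, which is more than being selected.

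THEOREM 2.2. *Let $a_n\to\infty$ and $a_n=o(n)$. A discrepancy $D$ has a block law if and only if there is a scheme such that*

$$(2.7)\qquad\frac1{a_n}\log\frac{P_q(y_n)}{P_r(y_n)}\to-D(q\,\|\,r)$$

*for all $\mathcal X$, all $q,r\in\mathcal P_+(\mathcal X)$ and all sequences of possible samples with $y_n/n\to r$.*

PROOF. Suppose that $D$ has a block law, and let $Z$ have that law. The law of $\min(k,\lceil kZ\rceil/k)$ is the block law of a discrepancy $D_k$, and it satisfies Theorem 2.1(b) with $\tau=1/k$. By dominated convergence, the moment generating functions converge on $f'((0,\infty))$. Hence $D_k\to D$ locally uniformly.

Fix $k$. For large $n$ put $L=\lfloor n/(ka_n)\rfloor$ and $n'=\lfloor n/L\rfloor$, so that $n'\sim ka_n$. Draw a partition of $n'$ from the scheme $P'$ constructed for $D_k$ in Theorem 2.1. Multiply its blocks by $L$, and add one block of size $n-Ln'<L$ if this number is positive. The largest block is $o(n)$ in probability.

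A possible sample $y$ determines the color $x$ of the extra block, by reduction modulo $L$. It also determines the underlying sample $y'$ of size $n'$, and $|y/n-y'/n'|\le L/n\to0$. We have $P_q(y)=q_xP'_q(y')$, with the factor $q_x$ omitted if there is no extra block. Therefore

$$a_n^{-1}\log P_q(y)+D_k(q\,\|\,y/n)\to0,$$

uniformly over $q$ and possible $y$ such that all coordinates of $q$ and $y/n$ are at least $1/k$. This restriction forces $|\mathcal X|\le k$. At size $n$ use the $k_n$th of these schemes, with $k_n\to\infty$ slowly enough. The result satisfies (S1), (S2) and (2.7).

Conversely, assume (2.7). Let $\psi$ be the convex conjugate of $f$ on the open interval $U=f'((0,\infty))$, so that $\psi'$ is the inverse of $f'$. Take $g\in U^{\mathcal X}$ with coordinates of both signs. There is a $q\in\mathcal P_+(\mathcal X)$ for which $r_x\triangleq q_x\psi'(g_x)$ is a PMF. Fenchel's inequality gives

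$$(2.8)\qquad\langle g,p\rangle-D(q'\,\|\,p)\le\sum_xq'_x\psi(g_x),\qquad p,q'\in\mathcal P_+(\mathcal X),$$

with equality at $(p,q')=(r,q)$. Put

$$F_n(q',\delta)\triangleq\mathrm E_{q'}\big[e^{a_n\langle g,\nu_n\rangle};\ \max_i\lambda_i\le\delta n\big].$$

For a lower bound, split each color into more than $1/\delta$ equal parts. By (S2), some shrinking neighborhoods of the split $r$ contain $\nu_n$ with $P_r$-probability tending to one. On these events all blocks are eventually at most $\delta n$, and (2.7) holds uniformly. A change of measure gives

$$(2.9)\qquad\liminf a_n^{-1}\log F_n(q,\delta)\ge\sum_xq_x\psi(g_x)\quad\text{for every }\delta>0.$$

For an upper bound, fix $q'\in\mathcal P_+(\mathcal X)$ and $\eta>0$. Every $p\in\mathcal P_+(\mathcal X)$ has a neighborhood such that, for large $n$ and all $y$ with $y/n$ in it,

$$P_{q'}(y)\le e^{-a_n(D(q'\|p)-\eta)}P_p(y).$$

Otherwise we could extract a subsequence of possible samples violating (2.7), and complete it to a full sequence by (S2). For compact $C\subset\mathcal P_+(\mathcal X)$, a finite cover and (2.8) now give

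$$\limsup a_n^{-1}\log\mathrm E_{q'}\big[e^{a_n\langle g,\nu_n\rangle};\ \nu_n\in C\big]\le\sum_xq'_x\psi(g_x).$$

To handle the boundary of the simplex, redraw the color of each block from $q'$, independently with probability $\varepsilon$. This preserves the law of the sample. Given the old colored partition, the new frequencies $\nu_n'$ have mean $(1-\varepsilon)\nu_n+\varepsilon q'$. Their variances are at most $\delta$ if all blocks are at most $\delta n$. For small $\delta$, with conditional probability at least $\frac12$, $\nu_n'$ is within $\frac\varepsilon2\min_xq'_x$ of its mean. It then lies in a fixed compact subset of $\mathcal P_+(\mathcal X)$ and satisfies $\langle g,\nu_n'\rangle\ge\langle g,\nu_n\rangle-3\varepsilon|g|$. For such $\delta$,

$$(2.10)\qquad\limsup a_n^{-1}\log F_n(q',\delta)\le\sum_xq'_x\psi(g_x)+3\varepsilon|g|.$$

Now let $\sigma$ satisfy $\sum_x\sigma_x=0$ and $\sum_x\sigma_xe^{zg_x}\ge0$ for all $z>0$. Take $q'=q+\theta\sigma$, with $\theta>0$ small. Since

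$$\mathrm E_q\big[e^{a_n\langle g,\nu_n\rangle}\,\big|\,\lambda\big]=\prod_i\sum_xq_xe^{(a_n\lambda_i/n)g_x},$$

we have $F_n(q',\delta)\ge F_n(q,\delta)$. By (2.9) and (2.10), $\sum_x\sigma_x\psi(g_x)\ge0$. The separation theorem therefore places $(\psi(g_x))_x$ in the closed convex cone generated by the constant vectors and the vectors $(e^{zg_x})_x$, $z>0$.

Let the coordinates of $g$ exhaust a countable dense subset of $U$. We obtain functions $\psi_k$, each a constant plus a nonnegative combination of exponentials $e^{zt}$ with $z>0$, that converge to $\psi$ on that subset. By convexity they converge on $U$, together with their derivatives ([14], Theorems 10.8 and 25.7). The moment generating functions $\psi_k'/\psi_k'(0)$ thus converge to $\psi'$. By [5], $\psi'$ is the moment generating function on $U$ of a law $\rho$ on $[0,\infty)$. Finally, $\rho(\{0\})\le\inf_U\psi'=0$, so $\rho$ is a block law. □

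2.5. *BST at lower speeds, in probability.* The last theorem shows that exponential consistency in Theorem 2.1 cannot be replaced by consistency at any lower speed, such as $n/\log\log n$. It also shows that Theorem 2.2 needs the limit along all possible samples. The schemes are built for this purpose. In a typical sample, the size deficits of the large blocks are cancelled, color by color, by singletons, and the likelihood measures the cost of that cancellation.

THEOREM 2.3. *Let $D$ be any discrepancy, and let $a_n\to\infty$ with $a_n=o(n)$. There is a scheme such that, for all $\mathcal X$ and all $r\in\mathcal P_+(\mathcal X)$,*

$$\frac1{a_n}\log P_q(Y)\to-D(q\,\|\,r)\qquad\text{in }P_r\text{-probability},$$

*uniformly for $q$ in compact subsets of $\mathcal P_+(\mathcal X)$. In particular, the scheme selects $D$.*

PROOF. Write $a=a_n$, and fix $k\ge2$ and $A\ge1$. Let $u$ be the uniform PMF on $\{1,\ldots,T\}$. Among the PMFs $v$ with $1/k\le Tv_i\le k$ for all $i$, choose a finite $T^{-2}$-net $\mathcal V_T$ that contains $u$. Let $T=T_n\to\infty$ so slowly that

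$$T+\log|\mathcal V_T|=o(a),\qquad Ta=o(n).$$

Draw $v\in\mathcal V_T$ with probability proportional to $e^{-aD(v\|u)}$. The normalizing sum lies between $1$ and $|\mathcal V_T|$. Given $v$, form $T$ large blocks of sizes $\lfloor n/T-Aav_i\rfloor$, and let the remaining $Aa+O(T)$ units be singletons. For large $n$ this defines a partition whose blocks are at most $n/T$.

Let $|\mathcal X|\le k$. Let $\varphi:\{1,\ldots,T\}\to\mathcal X$ be the coloring of the large blocks, and let $V$ be the count vector of the singletons. Then

$$(2.11)\qquad Y=n\,\varphi u-Aa\,\varphi v+V+O(T).$$

Under $P_r$, each of $\varphi u$, $\varphi v$ and $V/(Aa)$ converges in probability to $r$, uniformly in $r$, by Chebyshev's inequality. Hence there are $\eta_n\to0$ such that, with probability tending to one, the sample $y$ satisfies

$$(2.12)\qquad |y-np|\le\eta_na,\qquad|p-r|\le\eta_n$$

for some PMF $p$ for which $Tp$ has integer coordinates.

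We compute $P_q(y)$ for such a $y$. All errors below are uniform over $p$ and $q$ with coordinates at least $1/k$. Since $a=o(n/T)$, (2.11) shows that a pair $(v,\varphi)$ can produce $y$ only if $\varphi u=p$. For each such pair, exactly one value of $V$ produces $y$, and that value is $Aa\,\varphi v+o(a)$. Its coordinates are positive, because $(\varphi v)_x\ge p_x/k$. By Stirling's formula, its probability is $\exp\{-AaI(\varphi v\,\|\,q)+o(a)\}$. There are $e^{o(a)}$ pairs, and each $\varphi$ has probability $e^{-o(a)}$. Therefore

$$-\frac1a\log P_q(y)=\min_{v\in\mathcal V_T,\ \varphi u=p}\{D(v\,\|\,u)+AI(\varphi v\,\|\,q)\}+o(1).$$

Merging colors gives $D(v\,\|\,u)\ge D(\varphi v\,\|\,p)$. Conversely, let $\xi$ be a PMF with $1/k\le\xi_x/p_x\le k$ for all $x$. Then $v_i=\xi_{\varphi(i)}/(Tp_{\varphi(i)})$ satisfies $\varphi v=\xi$ and $D(v\,\|\,u)=D(\xi\,\|\,p)$. Replacing $v$ by a nearest point of $\mathcal V_T$ changes both by $o(1)$. So the minimum above equals, up to $o(1)$,

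$$D_{k,A}(q\,\|\,p)\triangleq\min_{\xi:\ 1/k\le\xi_x/p_x\le k}\{D(\xi\,\|\,p)+AI(\xi\,\|\,q)\}.$$

The choice $\xi=q$ is admissible. Thus $D_{k,A}\le D$, and a minimizer satisfies $I(\xi\,\|\,q)\le C_k/A$ for a constant $C_k$. By Pinsker's inequality and uniform continuity of $D$ on compact sets, we can choose $A=A_k$ so that $|D_{k,A}-D|\le1/k$ for all the $p$ and $q$ under consideration.

For each $k$ there is now an $n_k$ such that, for $n\ge n_k$, the following hold: $T\ge k$; $\eta_n\le1/k$; (2.12) has probability at least $1-1/k$ for every $r$; and $|a^{-1}\log P_q(y)+D(q\,\|\,p)|\le2/k$ for the $y$, $p$ and $q$ above. Take the $n_k$ increasing, use the $k$th construction for $n_k\le n<n_{k+1}$, and use any partition for smaller $n$. By Lemma 2.1 this is a scheme, and it has the stated limit. □

For the schemes constructed in Theorems 2.2 and 2.3, the convergence is uniform on compact sets of positive PMFs. The proof of Corollary 2.1 therefore gives a BST and a BLLN at speed $a_n$, along all possible convergent sequences in the first case and in probability in the second.
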